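# On the Power of Adaptivity for Shortest Paths, Matchings and Matroids in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much adaptive sampling can save in $\varepsilon$-best arm identification on the standard combinatorial action sets, when only the noisy total reward of an action is observed. Maiti, Xu and Jamieson (2026) obtained a polynomial saving on a union of Euclidean balls. On every combinatorial set they examined, they proved that the saving is at most logarithmic.

We show that adaptivity saves a *polynomial* factor for shortest paths and for bipartite perfect matchings. The examples are series–parallel networks, for which we also determine how the saving grows with the nesting depth. Among networks with $d$ edges and fixed depth $H$, the largest saving is $(\log d)^{H\pm O(1)}$, where the $O(1)$ does not depend on $H$. Each level thus contributes one logarithm, and at depth $\Theta(\log d)$ the savings multiply to $d^{\Omega(1)}$.

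For the bases of any matroid, we characterize the sample complexity up to a factor $O(\log^4 d)$ and attain it with a fixed design. Polynomial savings are therefore impossible under one matroid constraint and possible under two.

## 1 Introduction

Many experiments test a combination of components and report a single number, such as the delay of a route or the yield of an assignment. These problems are linear bandits whose arms are the paths of a network, the perfect matchings of a graph, or the bases of a matroid. A design fixed in advance is convenient for them, so one would like to know what is lost by using it.

Let $\mathcal X\subset\{0,1\}^d$ be known and let $\theta\in\mathbb R^d$ be unknown. Pulling $x\in\mathcal X$ returns $\langle x,\theta\rangle$ plus independent $\mathcal N(0,1)$ noise. The learner must output an arm whose reward is within $\varepsilon$ of the maximum.

Maiti, Xu and Jamieson (2026) characterized the cost of fixed designs for this problem by a Gaussian width. They proved that adaptivity improves on it by at most logarithmic factors for hypercubes, $m$-sets and multi-task multi-armed bandits. They also found a polynomial improvement on a union of Euclidean balls. That example relies on a special property of the ball: its optimal value is the square root of a quadratic in $\theta$, and is much cheaper to estimate than an optimal arm is to find. The hypercube allows only a logarithmic saving of this kind (Meisami, 2026).

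This evidence suggests that fixed designs might be nearly optimal for all the classical combinatorial problems. Maiti et al. asked whether their algorithmic approach and their lower bounds extend to other structured sets, and which property of a set separates the two behaviors. We address the following form of these questions.

> *Can adaptivity save a polynomial factor for paths, matchings or matroids? If so, which structural parameter controls the saving?*

### 1.1 Notations

Throughout, $\varepsilon\in(0,1]$ and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Let $N_{\rm ad}(\mathcal X,\varepsilon)$ be the least budget with which some algorithm returns an $\varepsilon$-best arm with probability at least $9/10$ for every $\theta$. Define $N_{\rm na}(\mathcal X,\varepsilon)$ in the same way for algorithms that choose all their pulls in advance, possibly at random. The *adaptivity gap* is $N_{\rm na}/N_{\rm ad}$. Two action sets are *equivalent* if some bijection between them is linear in both directions. Equivalent sets have the same sample complexities.

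We define networks recursively.

- A single edge is a *network* of depth $0$.
- A *block* of depth at most $H$ is a parallel composition of two or more networks of depth at most $H-1$, called its *branches*.
- A series composition of one or more such blocks is a network of depth at most $H$.

The arms of a network $G$ are its source–sink paths, and $\mathrm{val}(G)$ is the largest path reward. Negating the rewards gives the shortest path problem. Contracting single edges that occur in series turns any two-terminal series–parallel digraph into an equivalent network of this form. Hypercubes and multi-task bandits have depth one.

Set $\Psi(\text{edge})=1$, and
$$
\Psi(\text{block})=\sum_{\text{branches }F}\Psi(F),\qquad 
\Psi(\text{network})=\Big(\sum_{\text{blocks }P}\sqrt{\Psi(P)}\Big)^2 .
$$
By induction, $\Psi(G)$ is at least the number of edges of $G$.

### 1.2 Our Contributions and Techniques

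Our first result is a polynomial adaptivity gap for shortest paths and bipartite perfect matchings (Theorem 5). The network is a multi-task bandit in which every arm is replaced by another multi-task bandit, recursively. Its optimal value is an alternating composition of sums and maxima.

The algorithm estimates a maximum of $a$ values after examining only about $\sqrt a\log a$ of them accurately. The estimate has small bias and very large variance. The sum at the next level removes the variance, and its terms are sampled simultaneously because one path passes through all of them. The saving can then be repeated at the level above. The cost of the best fixed design enjoys no such saving.

Our second result is an adaptive lower bound for every network (Theorem 3). It shows that one level can save at most a factor $O(\log d)$, which the algorithm matches up to iterated logarithms (Theorem 6). In particular, $\Psi(G)/\varepsilon^2$ is the sample complexity of every bounded-depth network up to logarithmic factors.

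Our third result characterizes the sample complexity of every matroid up to a factor $O(\log^4d)$, using the minimum-norm point of its base polytope (Theorem 4). Up to logarithmic factors, Theorems 3 and 4 contain all the combinatorial examples of Maiti et al. at constant confidence.

### 1.3 Related Works

The closest work is Maiti et al. (2026). From it we take the strategy of comparing regions by their estimated optimal values before searching inside one. Meisami (2026) showed that estimating the optimal value of the hypercube costs $\Theta(d^2/(\varepsilon^2\log d))$. That lower bound combines a hybrid argument with the moment-matching priors of Lepski et al. (1999) and Cai and Low (2011). We use the same combination for single edges and series composition. Our main addition is a lemma for parallel composition.

Polynomial gains from adaptivity also occur when the parameter is assumed to have low rank (Lattimore and Hao, 2021; Huang et al., 2021). Here it is unrestricted. Combinatorial pure exploration from total rewards was studied by Rejwan and Mansour (2020), who also use Hadamard designs, and by Du et al. (2021). Chen et al. (2016) study matroids whose elements can be sampled individually. Maiti et al. (2025) give regret bounds for bandit shortest paths.

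Our estimator of the maximum uses the Chebyshev approximation of the OR function (Linial and Nisan, 1990; Nisan and Szegedy, 1994). Wu and Yang (2019) use this approximation and its dual for support-size estimation. Savings that multiply across levels are familiar from game-tree evaluation (Saks and Wigderson, 1986). Andoni et al. (2010) use varying precision on trees of sums and minima to approximate edit distance.

## 2 Results on the Power of Adaptivity

Section 2.1 gives a fixed design for every network. Section 2.2 defines the nested networks and bounds their non-adaptive complexity from below. Section 2.3 treats the sets with only logarithmic gains, and Section 2.4 proves the polynomial gap.

### 2.1 A Fixed Design for Every Network

Send one unit of flow through a network $G$ with $d\ge2$ edges, splitting it at each block in proportion to the values of $\Psi$ on the branches. Let $f_e$ be the flow on edge $e$. Every path $x$ satisfies
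$$
\sum_{e\in x}f_e^{-1/2}=\sqrt{\Psi(G)}. \tag{1}
$$
Indeed, both sides add under series composition. In a block $P$, a branch $F$ contributes $\sqrt{\Psi(P)/\Psi(F)}\cdot\sqrt{\Psi(F)}$.

Let $X$ be the random path that leaves each vertex along an edge chosen in proportion to its flow. Put $A=\mathbb E[XX^\top]$. Let $U_v(\theta)$ be the expected reward collected from vertex $v$ onward, and let $o$ be the source. For $e=(v,v')$, define $\alpha_e(\theta)=\theta_e+U_{v'}(\theta)-U_v(\theta)$. Then
$$
\langle x,\theta\rangle=U_o(\theta)+\sum_{e\in x}\alpha_e(\theta),
\qquad
\theta^\top A\theta=U_o(\theta)^2+\sum_e f_e\,\alpha_e(\theta)^2 .
$$
The first identity telescopes. The second holds because the terms $\alpha_e$ along $X$ are martingale differences.

Thus the linear functionals $U_o$ and $\sqrt{f_e}\,\alpha_e$ lie in the range of $A$ and have $A^+$-norm at most one, where $A^+$ is the pseudoinverse. By Lemma 9 in Appendix A, a fixed design of length $T\ge180d$ estimates all of them within $C\sqrt{\log d/T}$ with probability $0.99$. Combining this with (1) proves the following.

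**Theorem 1.** *For every network $G$ with $d\ge2$ edges, a fixed design of length at most $C\Psi(G)\log d/\varepsilon^2$ yields an estimate $\widehat\theta$ such that, with probability at least $0.99$, every path satisfies $|\langle x,\widehat\theta-\theta\rangle|\le\varepsilon/4$.*

### 2.2 Nested Networks and a Non-Adaptive Lower Bound

Fix integers $a\ge32$ and $h\ge1$, and put
$$
D=\lceil\sqrt a\log a\rceil,\qquad b=128\,a^2\,64^D,\qquad M=(ab)^h .
$$
A *switch* is a pair of parallel edges, one called default and the other alternate. Let $G_0$ consist of $a^h$ switches in series. For $1\le l\le h$, let $G_l$ consist of $b$ blocks in series, each having $a$ copies of $G_{l-1}$ as branches.

The network $G_h$ has depth $h+1$ and $d=2(a^2b)^h$ edges. Every path has $M$ edges, and $a^h$ switches are available at each of these $M$ positions. A *route* specifies the $M$ switches that a path visits, leaving the choice within each switch open. Write $g_s$ for the alternate reward minus the default reward at switch $s$.

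**Theorem 2.** $N_{\rm na}(G_h,\varepsilon)\ge a^hM^2/(256\varepsilon^2)$.

*Proof.* Let $\Delta=8\varepsilon/M$ and choose a uniformly random route. On this route, give default edges reward $0$ and alternate edges independent uniform rewards in $\{\pm\Delta\}$. Give all other edges reward $-\Delta$. The output loses at least $\Delta$ at every position where it misses the better edge of the route.

Let $T_j$ count the pulls through the route's switch at position $j$. A non-adaptive design of length $T$ is independent of the route, so $\mathbb ET_j=Ta^{-h}$.

Condition on the route, the design and all other signs. By Pinsker's inequality, the two signs at position $j$ give transcripts at total variation distance at most $\Delta\sqrt{T_j}$. The probability of a miss at $j$ is therefore at least $\frac12(1-\Delta\sqrt{Ta^{-h}})$.

If $T\le a^h/(4\Delta^2)$, the expected fraction of misses is at least $1/4$. This fraction then exceeds $1/8$ with probability at least $1/7$, and on that event the loss exceeds $\varepsilon$. ∎

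### 2.3 Sets for Which Adaptivity Saves Only Logarithmic Factors

The design of Section 2.1 is nearly optimal among all algorithms when the depth is bounded.

**Theorem 3.** *Every network $G$ with $d\ge2$ edges and depth at most $H$ satisfies*
$$
N_{\rm ad}(G,\varepsilon)\ge\frac{\Psi(G)}{(C\log d)^{H+6}\,\varepsilon^2}.
$$
*Its adaptivity gap is therefore at most $(C\log d)^{H+7}$.*

**Intuition.** We encode a bit in the optimal value of a subnetwork, in such a way that reading the bit requires many pulls. A block computes the OR of the bits in its branches. We make the density of ones random, using two laws that agree on $\Theta(\log d)$ moments. These laws give different expected values of the OR. A learner that reads only a $c/\log d$ fraction of the bits cannot distinguish them. Summing many blocks makes the value concentrate, which encodes a new bit one level higher. Appendix B gives the proof.

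We next consider the bases of a matroid on $d\ge2$ elements. We assume there are no loops or coloops, since these can be removed. Let $f$ be the point of minimum Euclidean norm in the base polytope. For $k\ge1$, define
$$
E_k=\{e:2^{-k-1}<f_e\le2^{-k}\},\qquad
E_{-k}=\{e:f_e>\tfrac12,\ 2^{-k-1}<1-f_e\le2^{-k}\},
$$
and put
$$
\Phi=\max_{k\ne0}\ |E_k|^2\,2^{-|k|}.
$$
For $m$-sets with $m\le d/2$, this gives $\Phi=\Theta(md)$.

**Theorem 4.** *For the bases of every such matroid,*
$$
\frac{c\,\Phi}{\varepsilon^2}\le N_{\rm ad}\le N_{\rm na}\le\frac{C\,\Phi\log^4d}{\varepsilon^2}.
$$

The proof is in Appendix C.

### 2.4 Paths and Matchings for Which Adaptivity Saves a Polynomial Factor

We now describe an adaptive algorithm for $G_h$.

**Default rewards.** The paths that use only default edges form a network in which each copy of $G_0$ acts as a single edge. Its value of $\Psi$ is $(ab^2)^h\le M^2$. By Theorem 1, $CM^2\log d/\varepsilon^2$ pulls give estimates of these edge rewards whose sum along every route is accurate to $\varepsilon/4$, with probability $0.99$.

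Define the *surrogate reward* of a path as the estimated default reward of its route, plus the true $g_s$ at each switch where it takes the alternate edge. It suffices to find an $\varepsilon/2$-best path for the surrogate.

For a copy $F$ of $G_l$, let $u(F)$ be $b^{h-l}$ times its optimal surrogate reward. If $F_{ji}$ is branch $i$ of block $j$ of $F$, then
$$
u(F)=\frac1b\sum_{j=1}^b\max_{i\le a}u(F_{ji}). \tag{2}
$$

**Sweeps.** Take an $n\times n$ Hadamard matrix $Q$ with a constant first column, where $M<n\le2M$ is a power of two. Given a route, assign a distinct nonconstant column to each of its switches. In pull $t\le n$, take the alternate edge at switch $s$ exactly when $Q_{ts}=1$.

If $y_t$ are the observations, the statistics $\frac2n\sum_tQ_{ts}y_t$ are independent $\mathcal N(g_s,4/n)$ variables. We call these $n$ pulls a *sweep*. A sweep gives an independent reading of every switch on the route, with variance at most $4/M$. Hence procedures on subnetworks that lie in series can share the same sweeps, and they remain independent.

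**Descent.** Theorem 7 in the next section estimates $u(F)$, for a copy $F$ of $G_l$, to accuracy $\tau\le1$ with probability $3/4$. It uses at most $65MK^l/\tau^2$ sweeps, where
$$
2\le K\le C\sqrt a\log^2a .
$$
The median of $r$ independent runs fails with probability at most $e^{-r/8}$.

Set $\tau=\varepsilon/(8h)$ and proceed through $l=h,\ldots,1$. At stage $l$ we hold $b^{h-l}$ copies of $G_l$ in series. In all their blocks simultaneously, estimate $u$ for each of the $a$ branches to accuracy $\tau$, using the median of $C\log d$ runs. Keep the branch with the largest estimate.

There are at most $d$ estimates, so all are accurate with probability $0.99$. The average of $u$ over the copies held is the best surrogate reward still available. By (2), each stage reduces it by at most $2\tau$, for a total loss of at most $\varepsilon/4$.

One route now remains. Another $CM/\varepsilon^2$ sweeps give estimates with $\sum_s|\widehat g_s-g_s|\le\varepsilon/4$ with probability $0.99$, by Markov's inequality. Taking the alternate edge exactly when $\widehat g_s>0$ loses at most a further $\varepsilon/4$.

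The output is $\varepsilon$-best with probability at least $0.97$. Summing the costs gives
$$
N_{\rm ad}(G_h,\varepsilon)\le\frac{C\,ah^2K^{h-1}M^2\log d}{\varepsilon^2}.
$$
Together with Theorem 2, this yields
$$
\frac{N_{\rm na}(G_h,\varepsilon)}{N_{\rm ad}(G_h,\varepsilon)}\ge\frac{c\,(a/K)^{h-1}}{h^2\log d}. \tag{3}
$$

**Theorem 5.** *There is an absolute constant $\gamma>0$ such that, for infinitely many $d$, some series–parallel network with $d$ edges satisfies*
$$
N_{\rm na}\ge d^{\gamma}\,N_{\rm ad}\qquad\text{for every }\varepsilon\in(0,1].
$$
*The same holds for the perfect matchings of simple bipartite graphs.*

*Proof.* Fix $a$ large enough that $a/K\ge2$. Then $\log d=\Theta(h)$, and the bound (3) is at least a constant times $2^h/h^3$. This proves the claim for paths.

For matchings, first subdivide every edge, which gives an equivalent simple acyclic digraph. Create a left vertex $v^+$ for each vertex other than the sink, and a right vertex $v^-$ for each vertex other than the source. Join $v^+$ to $w^-$ for each arc $(v,w)$, and join $v^+$ to $v^-$ for each internal vertex $v$.

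By acyclicity, a perfect matching consists of one source–sink path together with the edges $v^+v^-$ at the vertices off that path. The indicator of $v^+v^-$ equals the flow out of the source minus the flow into $v$. The two action sets are therefore equivalent, and the bipartite graph has $O(d)$ edges. ∎

Bipartite perfect matchings are the common bases of two partition matroids. Theorem 4 therefore has no analogue for the intersection of two matroids.

Letting $a$ grow gives the dependence on depth. Let $\Gamma(d,H)$ be the supremum of the adaptivity gap over $\varepsilon\in(0,1]$ and over networks with between $2$ and $d$ edges and depth at most $H$.

**Theorem 6.** *If $H\ge3$ and $k=(\log d)/H\ge C$, then*
$$
\frac{c}{H^2\log d}\left(\frac{c\,k}{\log^3k}\right)^{H-2}\le\Gamma(d,H)\le(C\log d)^{H+7}.
$$
*In particular, for every fixed $H\ge3$ and all large $d$,*
$$
(\log d)^{H-4}\le\Gamma(d,H)\le(\log d)^{H+8}.
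$$

*Proof.* The upper bound is Theorem 3. For the lower bound, take $h=H-1$ and the largest $a$ with $2(a^2b)^h\le d$. Since $\log(a^2b)=\Theta(\sqrt a\log a)$, we have $\sqrt a=\Theta(k/\log k)$. Thus $a/K\ge ck/\log^3k$, and (3) applies. ∎

## 3 An Algorithm for Value Estimation in Nested Networks

It remains to estimate $u(F)$. Direct use of (2) would multiply the number of sweeps by $a$ at each level. We reduce this multiplier to roughly $\sqrt a$.

**Theorem 7.** *There is $K=K(a)$ with $2\le K\le C\sqrt a\log^2a$ such that the following holds. For every copy $F$ of $G_l$ and every $0<\tau\le a^{h-l}$, a procedure $\mathrm{Est}(F,\tau)$ uses at most $65MK^l/\tau^2$ sweeps and returns a number within $\tau$ of $u(F)$ with probability at least $3/4$.*

The main tool expresses a maximum approximately through the minima of small random samples.

**Lemma 8.** *There are reals $c_1,\ldots,c_D$ with $\sum_k|c_k|\le8^D$ and the following property. Let $I_1,\ldots,I_D$ be independent and uniform on $[a]$. For all $y\in[0,R]^a$,*
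$$
\Big|\,\mathbb E\sum_{k=1}^Dc_k\min(y_{I_1},\ldots,y_{I_k})-\max_iy_i\,\Big|\le\frac{2R}{a^2}.
$$

*Proof.* Let $T_D$ be the Chebyshev polynomial of degree $D$, and define the coefficients by
$$
q(x)=\frac{T_D\big(\frac{a+1-2ax}{a-1}\big)}{T_D\big(\frac{a+1}{a-1}\big)}=1-\sum_{k=1}^Dc_kx^k .
$$
The denominator is at least $\frac12\big(\frac{\sqrt a+1}{\sqrt a-1}\big)^D\ge\frac12e^{2D/\sqrt a}\ge a^2/2$. Hence $|q|\le2/a^2$ on $[1/a,1]$. All roots of $q$ are positive, so its coefficients alternate in sign. This gives $\sum_k|c_k|\le q(-1)\le T_D(4)\le8^D$.

Let $x(t)$ be the fraction of indices with $y_i>t$, and let $y^*=\max_iy_i$. The expected minimum of $k$ samples is $\int_0^{y^*}x(t)^k\,dt$. The expectation in the lemma is therefore $\int_0^{y^*}(1-q(x(t)))\,dt$. Since $x(t)\in[1/a,1]$ for $0\le t<y^*$, the claim follows. ∎

Put $r_1=\lceil8\log(8ab)\rceil$ and $r_2=\lceil8\log(16a^2)\rceil$.

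> **Algorithm 1: $\mathrm{Est}(F,\tau)$ for a copy $F$ of $G_l$.**
>
> If $l=0$, average $\lceil64M/\tau^2\rceil$ readings of each $g_s$ and return the plug-in estimate of $u(F)$.
>
> Otherwise, run the following steps in all blocks $j=1,\ldots,b$ simultaneously.
>
> 1. For every $i\in[a]$, take the median of $r_1$ runs of $\mathrm{Est}(F_{ji},a\tau)$. Let $v_j$ be the largest of these medians, minus $a\tau$.
> 2. Draw fresh independent uniform indices $I_1,\ldots,I_D\in[a]$.
> 3. For each distinct index $i$ drawn, let $\widetilde u_{ji}$ be the median of $r_2$ runs of $\mathrm{Est}(F_{ji},\tau/4)$. Let $y_{ji}$ be $\widetilde u_{ji}-v_j$ clipped to $[0,2a\tau]$.
> 4. Set $Y_j=v_j+\sum_{k=1}^Dc_k\min(y_{jI_1},\ldots,y_{jI_k})$.
>
> Return $\frac1b\sum_jY_j$.

*Proof of Theorem 7.* We use induction on $l$, with $K=r_1/a+16Dr_2$. Since $r_1=O(D)$, this $K$ lies in the stated range.

**Base case.** For $l=0$, the value $u(F)$ is a known constant plus $b^h\sum_s\max(g_s,0)$, where the sum has $a^h$ terms. After $k$ sweeps, the expected error is at most $M\cdot2/\sqrt{Mk}$. For $k=\lceil64M/\tau^2\rceil$ this is at most $\tau/4$, and Markov's inequality gives the success probability. Since $\tau^2\le a^{2h}\le M$, we have $k\le65M/\tau^2$.

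**Cost.** For $l\ge1$, both recursive tolerances are at most $a^{h-l+1}$, so the induction hypothesis applies. The blocks share their sweeps, and each needs at most
$$
65MK^{l-1}\left(\frac{ar_1}{(a\tau)^2}+\frac{16Dr_2}{\tau^2}\right)=\frac{65MK^l}{\tau^2}.
$$

**Bias.** With probability at least $7/8$, all $ab$ medians in step 1 are accurate to $a\tau$. Condition on any such outcome of step 1. Then $u_j^*=\max_iu(F_{ji})$ lies in $[v_j,v_j+2a\tau]$ for every $j$.

For the analysis, generate $\widetilde u_{ji}$ for every $i$, independently of the indices in step 2. This does not change the law of $Y_j$. With probability at least $1-1/(16a)$, all $a$ of these estimates are accurate to $\tau/4$. In that case $v_j+\max_iy_{ji}$ is within $\tau/4$ of $u_j^*$. Because of clipping, it is always within $2a\tau$. Applying Lemma 8 conditionally on the $y_{ji}$ gives
$$
|\mathbb EY_j-u_j^*|\le\frac\tau4+\frac{2a\tau}{16a}+\frac{4a\tau}{a^2}\le\frac\tau2 .
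$$

**Variance.** Under the same conditioning, the $Y_j$ are independent and satisfy $|Y_j-v_j|\le2a\tau8^D$. By Chebyshev's inequality, their average deviates from its mean by more than $\tau/2$ with probability at most $16a^264^D/b=1/8$.

By (2), the output is within $\tau$ of $u(F)$ with probability at least $3/4$. ∎

The pulls made by Algorithm 1 depend only on its internal randomness. Adaptivity enters through the descent, so the whole identification algorithm runs in $h+1$ batches.

## 4 Conclusion and Future Works

Fixed designs are optimal up to logarithmic factors for all matroids and all bounded-depth series–parallel networks. They can lose a polynomial factor for deeper networks, and hence for shortest paths and bipartite matchings. The loss arises by nesting problems that individually allow only logarithmic savings.

The exponent $\gamma$ produced by our proof is very small, and we have not determined the best exponent for paths or matchings. The additive constant in the exponent of Theorem 6 is also open. Finally, Theorem 6 describes the worst network of each depth. It does not decide the gap for a particular deep graph, such as the square grid.

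## Appendix A. Technical Lemmas

**Lemma 9.** *Let $A=\mathbb E[XX^\top]$ for a random arm $X$, and let $T\ge180d$. There is a fixed design of length $T$ with the following property. For any given collection of at most $d^2$ vectors $v$ in the range of $A$, with probability at least $0.99$ the least-squares estimate satisfies*
$$
|\langle v,\widehat\theta-\theta\rangle|\le C\sqrt{\log d/T}\;\|v\|_{A^+}
$$
*for all of them, where $\|v\|_{A^+}^2=v^\top A^+v$.*

*Proof.* The rounding theorem of Allen-Zhu et al. (2021) gives arms with $\sum_{t\le T}x_tx_t^\top\succeq\frac T2A$ whenever $T\ge180d$. Each error is then a centered Gaussian of variance at most $2\|v\|_{A^+}^2/T$. Apply a union bound. ∎

**Lemma 10.** *Let $L\ge12$ be an integer and $\Lambda=25L^2$. Let $\phi:[0,\Lambda]\to[0,2]$ be continuous with $|\phi(1)-\phi(0)|\ge1/3$. There are probability measures $\nu_0,\nu_1$ on $[0,\Lambda]$ such that*
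$$
\int\phi\,d(\nu_1-\nu_0)\ge\frac15
\qquad\text{and}\qquad
\Big|\int\chi\,d(\nu_1-\nu_0)\Big|\le e^{-L}
$$
*for every entire function $\chi$ bounded by $e^{L/4+2}$ on the disc $|\lambda|\le4\Lambda$.*

*Proof.* Suppose a polynomial $q$ of degree at most $L$ is uniformly within $1/9$ of $\phi$. Then $|q(1)-q(0)|\ge1/9$. The Markov brothers' inequality applied to $q-1$ gives $|q'|\le\frac{2L^2}{\Lambda}\cdot\frac{10}9<\frac19$, a contradiction.

By the Hahn–Banach and Riesz theorems, there are probability measures with the same first $L$ moments whose integrals of $\phi$ differ by twice the best approximation error. This difference is at least $2/9$.

By Cauchy's estimates, $\chi$ is within $e^{L/4+2}4^{-L}/3\le e^{-L}/2$ of its degree-$L$ Taylor polynomial on $[0,\Lambda]$. That polynomial has the same integral under both measures. ∎

## Appendix B. Adaptive Lower Bound for Networks

Fix $G$ with $d\ge2$ edges, and put
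$$
L=\lceil C_0\log d\rceil,\qquad\Lambda=25L^2,\qquad\beta=80\log L .
$$
Choose the absolute constant $C_0$ so that $(d+1)e^{-L}\le e^{-3L/4}$ and $L$ is large enough for the numerical inequalities below. All networks in this appendix have at most $d+1$ edges, and $|F|$ denotes the number of edges of $F$.

### B.1 Hidden Pairs, Gadgets and Cuts

Two priors $\mu_0,\mu_1$ on the rewards of $F$ are *$(t,\eta)$-hidden* if the following holds for every noise variance $\sigma^2$. Any algorithm making at most $t\sigma^2$ pulls on $F$ has transcript laws within total variation distance $\eta$ under the two priors. Multiplying all rewards by $s$ changes $t$ to $t/s^2$. Adding a fixed reward vector changes nothing.

A *gadget* is one of the following:

- a single edge, which has *strength* $L^{-5}$;
- a network $F$ with a $(t,|F|e^{-L})$-hidden pair such that
$$
\mathbb E_{\mu_z}e^{\beta|\mathrm{val}(F)-z|}\le2L^4\qquad(z=0,1). \tag{4}
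$$
Such a gadget has strength $t$.

A *cut* of a network is a family of edge-disjoint gadgets within it such that every path passes through exactly one of them. Its strength is the sum of their strengths. If all edges outside the cut have reward zero, the network behaves as the parallel composition of the members of the cut.

### B.2 Parallel Composition

**Lemma 11.** *Suppose $P$ has a cut of strength $S$ with at least two members. Then $P$ has an $(S/(1600L),|P|e^{-L})$-hidden pair with the following properties. Under both priors, $\mathrm{val}(P)\ge0$ and $\mathbb Ee^{\mathrm{val}(P)}\le4$. The mean of $\mathrm{val}(P)$ is larger under $\mu_1$ than under $\mu_0$ by at least $1/5$.*

*Proof.* Give reward zero to the weakest member and to all edges outside the cut. Let the remaining members $F_i$ have strengths $t_i$, with sum $S'\ge S/2$. Then
$$
\mathrm{val}(P)=\max\{0,\max_i\mathrm{val}(F_i)\}.
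$$
Put $w_i=t_i/S'$ and $t=S'L/(32\Lambda)$, so that $t\ge S/(1600L)$. Call $F_i$ *heavy* if $w_i>1/(4\Lambda)$, and *light* otherwise.

It suffices to consider deterministic tests with at most $t\sigma^2$ pulls. Write $\mathbb E_\circ$ for expectation when all rewards are zero.

**Case 1: some heavy member is an edge.** Then $S'<4\Lambda L^{-5}$, so $t<L^{-4}/8$. Give this edge reward $\xi=1-\lambda$ and all other edges reward zero. The value is $\phi(\lambda)=\max(0,1-\lambda)$.

The acceptance probability $\chi(\lambda)$ of a test is the $\mathbb E_\circ$-expectation of its acceptance indicator times the likelihood ratio. Each observation $y$ through the edge contributes a factor $e^{(\xi y-\xi^2/2)/\sigma^2}$. For complex $\xi$, the modulus of this factor is its value at $\operatorname{Re}\xi$ times $e^{(\operatorname{Im}\xi)^2/(2\sigma^2)}$. Hence $\chi$ is entire, and $|\chi|\le e^{8t\Lambda^2}\le e^{625}\le e^{L/4}$ on $|\lambda|\le4\Lambda$. Drawing $\lambda$ from the two measures of Lemma 10 gives the required pair.

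**Case 2: Case 1 fails and some $w_i\ge L/(16\Lambda)$.** This member is heavy, so it is not an edge. It also has $t_i\ge t$. Use its hidden pair, with zero rewards elsewhere. By (4) and Jensen's inequality, $\mathbb E_{\mu_z}e^{|\mathrm{val}(P)-z|}\le e^{1/8}$. This gives the exponential moment bound and a difference of means of at least $3/4$.

**Case 3: neither case holds.** We first assign a pair $(\mu_{i,0},\mu_{i,1})$ to each member.

- A heavy member keeps its pair, which has error $\eta_i=|F_i|e^{-L}$.
- A light edge has reward $z$ under $\mu_{i,z}$.
- For any other light member, condition $\mu_z$ on $|\mathrm{val}(F_i)-z|\le1/10$.

By (4), the conditioning removes mass at most $2L^{-4}$. Together with Pinsker's inequality for the edges, this shows that every light pair is $(t_i,\eta_i)$-hidden with $\eta_i=L^{-5/2}$.

For $\lambda\in[0,\Lambda]$, draw independent bits $z_i$ with means $p_i=1-e^{-\lambda w_i}$. Then draw the rewards of each $F_i$ independently from $\mu_{i,z_i}$.

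*The value.* Let $Z=\max_i|\mathrm{val}(F_i)-z_i|$. There are at most $4\Lambda$ heavy members, so
$$
\mathbb Ee^{\beta Z}\le L^8+4\Lambda\cdot2L^4\le2L^8 .
$$
Jensen's inequality gives $\mathbb Ee^Z\le e^{1/8}$ and $\mathbb EZ\le1/8$. Since $|\mathrm{val}(P)-\max_iz_i|\le Z$, we have $\mathbb Ee^{\mathrm{val}(P)}\le4$. Moreover, the continuous function $\phi(\lambda)=\mathbb E\,\mathrm{val}(P)$ is within $1/8$ of $1-e^{-\lambda}$. It therefore satisfies the hypothesis of Lemma 10.

*The acceptance probability.* Let $\omega_i$ be the list of subpaths and observations from the pulls through $F_i$. Let $\ell_{i,z}(\omega_i)$ be its likelihood ratio under $\mu_{i,z}$ against zero rewards. Independence of the members gives
$$
\chi(\lambda)=\mathbb E_\circ\Big[\mathbf 1_{\rm accept}\prod_i\big(\ell_{i,0}+p_i(\ell_{i,1}-\ell_{i,0})\big)\Big].
$$
This is a polynomial in the $p_i$, so it is entire in $\lambda$. On $|\lambda|\le4\Lambda$ we have $|p_i|\le\rho_i:=e^{4\Lambda w_i}-1$.

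Call $\omega_i$ *long* if it contains more than $t_i\sigma^2$ pulls, and *short* otherwise. Define
$$
R_i(\omega_i)=\big(\ell_{i,0}+\rho_i|\ell_{i,1}-\ell_{i,0}|\big)\,(1+2\rho_i)^{-\mathbf 1\{\omega_i\text{ long}\}} .
$$
The members with long histories have total weight at most $t/S'$. Since $1+2\rho_i\le e^{8\Lambda w_i}$ and $8\Lambda t/S'=L/4$,
$$
|\chi(\lambda)|\le e^{L/4}\;\mathbb E_\circ\prod_iR_i . \tag{5}
$$

Consider any strategy on $F_i$ alone, and let $\mathbb P_z$ be its law under $\mu_{i,z}$. Stop it just before its history becomes long, and apply the hiding property. This gives
$$
\mathbb E_\circ\big[|\ell_{i,1}-\ell_{i,0}|\,;\ \text{short}\big]\le2\eta_i,
\qquad
\mathbb P_1(\text{long})\le\mathbb P_0(\text{long})+\eta_i .
$$
Consequently, the unstopped strategy satisfies
$$
\mathbb E_\circ R_i\le\mathbb P_0(\text{short})+2\rho_i\eta_i+\frac{(1+2\rho_i)\mathbb P_0(\text{long})+\rho_i\eta_i}{1+2\rho_i}\le1+3\rho_i\eta_i .
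$$

The actual test interleaves the members. To handle this, let $W_i(\omega)$ be the largest conditional $\mathbb E_\circ$-expectation of $R_i$ attainable by continuing from $\omega$, with stopping allowed and total length at most $t\sigma^2$. It is defined by finite backward induction. We have $W_i\ge R_i\ge0$, and no pull increases $W_i$ in expectation.

Each pull changes at most one history, so $\prod_iW_i(\omega_i)$ is a supermartingale under zero rewards. Therefore
$$
\mathbb E_\circ\prod_iR_i\le\prod_iW_i(\varnothing)\le\exp\Big(3\sum_i\rho_i\eta_i\Big).
$$
Heavy members have $\rho_i\le e^{L/4}$, and light members have $\rho_i\le8\Lambda w_i$. Thus
$$
3\sum_i\rho_i\eta_i\le3e^{-L/2}+24\Lambda L^{-5/2}\le2 .
$$
By (5), $|\chi|\le e^{L/4+2}$ on the disc. Drawing $\lambda$ from the two measures of Lemma 10 completes the proof. ∎

### B.3 Series Composition

**Lemma 12.** *Every network $F$ of depth at most $H$ has a cut of strength at least $\Psi(F)L^{-5}(40000L)^{-H}$.*

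*Proof.* We use induction on $H$. An edge is its own cut. Otherwise, let $P_j$ be the blocks of $F$. The cuts of the branches of $P_j$ together form a cut of $P_j$ with at least two members. Call its strength $S_j$, and put
$$
S=\Big(\sum_j\sqrt{S_j}\Big)^2,\qquad w_j=\sqrt{S_j/S}.
$$
The induction hypothesis gives $S\ge\Psi(F)L^{-5}(40000L)^{-(H-1)}$.

If some $w_j\ge L^{-1/2}$, the cut of $P_j$ is a cut of $F$ with strength at least $S/L$, and we are done.

Otherwise, apply Lemma 11 to every block, and let $m_j\ge1/5$ be the difference of means in $P_j$. To define $\mu_z$ on $F$, draw the blocks independently from their $z$-th priors and multiply the rewards of $P_j$ by $w_j/m_j$. Since $\sum_jw_j=1$, the two means of $\mathrm{val}(F)$ differ by one. Subtract a constant from the edges leaving the source, so that the mean under $\mu_z$ is $z$.

Each scaled block is hidden with parameter at least
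$$
\frac{S_j}{1600L}\cdot\frac{m_j^2}{w_j^2}\ge\frac{S}{40000L}.
$$
Now change the blocks from one prior to the other, one at a time. An algorithm on a single block can simulate all the others, so each change moves the transcript law by at most $|P_j|e^{-L}$. The pair on $F$ is therefore $(S/(40000L),|F|e^{-L})$-hidden.

A nonnegative variable $V$ with $\mathbb Ee^V\le4$ satisfies $\mathbb Ee^{s(V-\mathbb EV)}\le e^{Cs^2}$ for $|s|\le1/2$. Since $\beta w_j/m_j\le5\beta L^{-1/2}\le1/2$, independence gives
$$
\mathbb E_{\mu_z}e^{\pm\beta(\mathrm{val}(F)-z)}\le\exp\Big(C\beta^2\sum_jw_j^2\Big)\le\exp(C\beta^2L^{-1/2})\le L^4 .
$$
Hence (4) holds, and $F$ itself is a gadget of strength $S/(40000L)$. ∎

### B.4 Proof of Theorem 3

Let $G^+$ be $G$ in parallel with one new edge. Lemmas 12 and 11 give a $(t,e^{-3L/4})$-hidden pair on $G^+$ with $t\ge\Psi(G)/(CL)^{H+6}$. Draw $\theta$ from either prior, and let $V$ be the value of $G^+$ under $\theta$.

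Run an optimal identification algorithm four times on $G$, with rewards $100\varepsilon\theta$. Measure its four outputs and the new edge to accuracy $\varepsilon$, using $C/\varepsilon^2$ further pulls. Divide the largest measurement by $100\varepsilon$ and clip it to $[0,10]$. Call the result $\widehat V$.

With probability at least $0.999$, the estimate $\widehat V$ is within $0.02$ of $\min(V,10)$. Also $\mathbb E\max(V-10,0)\le4e^{-10}$. Hence $\mathbb E|\widehat V-V|\le0.04$ under both priors, and the two means of $\widehat V$ differ by at least $0.12$.

If this procedure used at most $t/(100\varepsilon)^2$ pulls, the means would differ by at most $10e^{-3L/4}<0.12$. Therefore
$$
4N_{\rm ad}(G,\varepsilon)+\frac{C}{\varepsilon^2}\ge\frac{t}{10^4\varepsilon^2}.
$$

It remains to absorb the second term on the left. Choose an edge that lies on some paths but not all, and give it reward $\pm2\varepsilon$, with zeros elsewhere. An $\varepsilon$-best path reveals the sign, so Pinsker's inequality gives $N_{\rm ad}\ge c/\varepsilon^2$. This proves the lower bound. The bound on the gap follows from Theorem 1. ∎

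## Appendix C. Bounds for Matroids

We use three standard facts.

1. For the minimum-norm point $f$, every set $U=\{e:f_e\le s\}$ satisfies $\operatorname{rank}(U)=\sum_{e\in U}f_e$ (Fujishige, 1980).
2. For bases $B,B'$ and $e\in B\setminus B'$, there is $e'\in B'\setminus B$ such that $B-e+e'$ and $B'-e'+e$ are both bases (Brualdi, 1969).
3. Let $f$ lie in the base polytope of a matroid of rank $r$. If $Z$ contains each element $e$ independently with probability $f_e$, then $\mathbb E\operatorname{rank}(Z)\ge(1-1/\mathrm e)\,r$ (Calinescu et al., 2007).

By fact 1, each $f_e$ is a fraction with denominator at most $d$. It is neither $0$ nor $1$, since there are no loops or coloops. Thus $E_k$ is empty unless $|k|\le J:=\lfloor\log_2d\rfloor$.

Complementation makes a matroid and its dual equivalent, and replaces $f$ by $1-f$. Since $|E_k|\le\sqrt{\Phi2^{|k|}}$, fact 1 and geometric summation give the following for every base $B$ and every $k\ge1$:
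$$
|B\cap E_k|\le4\sqrt{\Phi2^{-k}},\qquad
|E_{-k}\setminus B|\le4\sqrt{\Phi2^{-k}},\qquad
\sum_{1\le|j|\le k}|E_j|\le8\sqrt{\Phi2^k}. \tag{6}
$$
Taking $k=J$ in the last inequality shows that $d\le64\Phi$.

### C.1 Non-Adaptive Upper Bound

For bases $B,B'$, run the swap rounding procedure of Chekuri et al. (2010). While the bases differ, choose $e,e'$ as in fact 2. Then, with equal probability, either replace $B$ by $B-e+e'$ or replace $B'$ by $B'-e'+e$.

Call $v=\mathbf 1_e-\mathbf 1_{e'}$ the *swap vector* of this step. The swap vectors have disjoint supports and sum to the initial difference $\mathbf 1_B-\mathbf 1_{B'}$. The midpoint of the two bases is a martingale with steps $\pm v/2$. Hence the final base $X$ satisfies
$$
\mathbb E[XX^\top]\succeq\tfrac14\,\mathbb E\sum_v vv^\top .
$$

The *level* of a swap is the larger of the indices $|j|$ of the classes $E_j$ containing its two elements. By (6), a run has at most $16\sqrt{\Phi2^{-k}}$ swaps of level $k$. All such swaps are supported on a fixed set of at most $8\sqrt{\Phi2^k}$ coordinates.

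Let $\Sigma^k_{B,B'}$ be the expected sum of $vv^\top$ over the swaps of level $k$. Let $A_k$ maximize the determinant, on the span of their ranges, among convex combinations of these matrices. First-order optimality gives
$$
\operatorname{tr}\big(A_k^+\Sigma^k_{B,B'}\big)\le8\sqrt{\Phi2^k}\qquad\text{for all }B,B'.
$$
Choose $k\in[J]$ uniformly, draw $(B,B')$ with the weights defining $A_k$, and apply swap rounding. The resulting random base has second moment $A\succeq A_k/(4J)$ for every $k$.

Apply Lemma 9 to all swap vectors. On the event of that lemma, Cauchy–Schwarz gives, for all bases $B,B'$,
$$
\begin{aligned}
|\langle\mathbf 1_B-\mathbf 1_{B'},\widehat\theta-\theta\rangle|
&\le C\sqrt{\frac{\log d}{T}}\;\sum_{k=1}^J\mathbb E\sum_{v\text{ of level }k}\|v\|_{A^+}\\
&\le C\sqrt{\frac{\log d}{T}}\;\sum_{k=1}^J\Big(16\sqrt{\Phi2^{-k}}\cdot4J\cdot8\sqrt{\Phi2^k}\Big)^{1/2}
\le C\sqrt{\frac{\Phi J^3\log d}{T}} .
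\end{aligned}
$$
The empirical best base is therefore $\varepsilon$-best when $T=\lceil C\Phi\log^4d/\varepsilon^2\rceil$. This budget is at least $180d$ because $d\le64\Phi$.

### C.2 Adaptive Lower Bound

Passing to the dual if necessary, assume that $\Phi=n^22^{-k}$ with $k\ge1$ and $n=|E_k|$. Let $U=\{e:f_e\le2^{-k-1}\}$. Let $\mathsf N$ be the matroid on $E_k$ obtained by restricting to $U\cup E_k$ and contracting $U$.

By fact 1, the restriction of $f$ to $E_k$ lies in the base polytope of $\mathsf N$. The rank of $\mathsf N$ is $r=\sum_{e\in E_k}f_e\ge n2^{-k-1}$.

Let $Z$ contain each $e\in E_k$ independently with probability $f_e$, and put $\Delta=100\varepsilon/r$. Fix $R>\Delta d+\varepsilon$. Give reward $\Delta$ to the elements of $Z$, reward $0$ to those of $E_k\setminus Z$, reward $R$ to those of $U$, and reward $-R$ to all others.

Every $\varepsilon$-best base has maximum intersection with both $U$ and $U\cup E_k$. We may assume that the output $\widehat B$ always has this property, by replacing it otherwise. Then $\widehat B\cap E_k$ is a base of $\mathsf N$, and the loss of $\widehat B$ equals $\Delta Y$, where
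$$
Y=\operatorname{rank}_{\mathsf N}(Z)-|\widehat B\cap Z|\in[0,r].
$$

Consider any algorithm with $T$ pulls, and let $T_e$ count the pulls containing $e$. By (6), $\sum_{e\in E_k}\mathbb ET_e\le4Tn2^{-k}$.

The chain rule for relative entropy and Pinsker's inequality bound the total variation distance between the transcripts conditioned on $e\in Z$ and on $e\notin Z$. Since $f_e\le1/2$, this distance is at most
$$
\frac\Delta2\sqrt{\mathbb E[T_e\mid e\notin Z]}\le\Delta\sqrt{\mathbb ET_e}.
$$
Using Cauchy–Schwarz, we obtain
$$
\mathbb E|\widehat B\cap Z|\le\sum_{e\in E_k}f_e\Big(\mathbb P(e\in\widehat B)+\Delta\sqrt{\mathbb ET_e}\Big)\le\frac r2+4r\Delta\sqrt{T2^{-k}} .
$$

If $T\le c2^k/\Delta^2$ for a small enough $c$, fact 3 gives $\mathbb EY\ge0.12r$. Then $Y>r/100$ with probability at least $0.11$, and on that event the loss exceeds $\varepsilon$. Hence
$$
N_{\rm ad}\ge \frac{c\,2^kr^2}{\varepsilon^2}\ge\frac{c\,\Phi}{4\varepsilon^2},
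$$
which completes the proof of Theorem 4. ∎
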